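# The exact expected number of linear regions in randomly initialized deep neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of linear regions of a ReLU network can be exponential in its depth. Hanin and Rolnick observed that a randomly initialized network has only about as many regions as a single hidden layer with the same number of neurons. Existing theory supports this with local upper bounds and large-width asymptotics. We determine the mean exactly. For any sign-symmetric initialization, the cells of a deep network have the same mean measure as the cells of a random hyperplane arrangement. A network with $N$ neurons therefore has on average at most $\sum_{j\le k}\binom Nj$ regions on any $k$-dimensional affine subspace, whatever its depth, widths and weight scales. For continuously distributed parameters, equality holds for residual networks and for Leaky ReLU networks of width at least $k$. For fully connected ReLU networks we give a closed formula at every depth and width, and it is exponentially close to the bound as the width grows. We also obtain exact local counts when the biases are zero. Finally, we show that the sign of a random network is as stable as a random halfspace. For Gaussian weights, this makes it learnable to error $\epsilon$ under any distribution on the sphere of $\mathbb R^d$ in time $d^{O(1/\epsilon^2)}$, independently of depth and width.

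## 1 Introduction

A ReLU network computes a continuous piecewise affine function, and the number of pieces is a standard measure of its complexity. With $d$ inputs and one hidden layer of $N$ neurons, the pieces are cut out by $N$ hyperplanes. These divide $\mathbb R^d$ into at most
$$\Phi(N,d):=\sum_{j=0}^d\binom Nj$$
regions, with equality for generic parameters (Zaslavsky, 1975). The same neurons arranged in many layers can produce a number of regions exponential in the depth (Montúfar et al., 2014; Telgarsky, 2016). This gap is a common argument for the expressive power of depth.

Hanin and Rolnick (2019a,b) found that the gap is absent at initialization. They proved that the expected number of regions per unit volume of a large cube is at most $(TN)^d/d!$. In experiments on entire planes they counted about $N^2/2$ regions, regardless of depth. Their theorem explains only part of this observation. The bound grows with the volume, so it does not control the total count, and there is no matching lower bound. The constant $T$ depends on a bound for the bias densities, which excludes the common choice of zero biases. It also depends on higher moments of the input gradients, which grow exponentially with depth at fixed width under variance-preserving initialization (Hanin and Nica, 2020). This leaves open whether the expected number of regions is $O(N^d)$ at every depth, and what its value is.

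**Contributions.** We answer both questions. Our starting point is that, for any statistic that is a sum over cells, a random deep network has the same mean as a random arrangement of $N$ hyperplanes (Theorem 1). The only assumption is a sign symmetry of the parameter distribution. It follows that the expected number of regions is at most $\Phi(N,d)$ (Corollary 2).

For fully connected ReLU networks we compute the expected number of activation regions at every depth, width and input dimension (Theorem 3). At depth $L$ and width $n\ge4d$, it is within a factor $1-Le^{-n/8}$ of $\Phi(N,d)$ (Corollary 4). For residual networks, and for Leaky ReLU networks of width at least $d$, it equals $\Phi(N,d)$ (Theorem 5). These values are the same for all symmetric continuous parameter distributions.

We then give exact local counts for zero biases (Theorem 6), and a version of the Hanin–Rolnick bound whose constant does not depend on depth (Proposition 7). The reduction also controls decision boundaries (Theorem 8) and yields a learning guarantee for random networks of arbitrary depth (Corollary 9).

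**Related literature.** Upper bounds of the Hanin–Rolnick type were extended to maxout networks by Tseran and Montúfar (2021), and to general piecewise linear activations along curves by Goujon et al. (2024). The sharpest previous results we know are asymptotic in the width and assume Gaussian weights. Kogan et al. (2025) obtain $N+o(N)$ regions for one input. Özkan and Hirsch (2026) use conditional Kac–Rice formulas and find the expected count on an interval up to an error $o(N)$.

Our proof combines two known ideas. The first is averaging over sign changes, which Wendel (1962), Cover (1965) and Cover and Efron (1967) applied to flat hyperplanes. The second is that, at a single input, the gates of a symmetric random network can be replaced by fair coins (Hanin and Nica, 2020). Gürbüzbalaban and Hu (2021) compute output moments by conditioning on the binomial number of active neurons in a layer, and we use the same conditioning for Theorem 3. Networks with externally chosen gates appear in Fiat et al. (2019). What is new here is that the replacement by coins remains valid for whole cells, although the zero sets of deep neurons are bent and dependent.

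**Notation.** We write $[N]=\{1,\dots,N\}$, and $\mathrm{Bin}(n)$ for a binomial variable with $n$ trials and success probability $1/2$. Products and absolute values of sign vectors are taken componentwise, and $\operatorname{sgn}0=0$. A *domain* is a nonempty convex set $K\subseteq\mathbb R^d$ that is open in its affine hull. Its direction space is $\operatorname{dir}K=\operatorname{span}(K-K)$. Throughout, $\mathcal X\subseteq\mathbb R^d$ is a fixed affine subspace of dimension $k\ge1$, possibly $\mathbb R^d$ itself.

## 2 Preliminaries and Setting

**Networks and activation functions.** For a real $a\neq1$, let $\phi_a(t)=\max(t,0)+a\min(t,0)$. This is ReLU for $a=0$, Leaky ReLU for $0<a<1$, and the absolute value for $a=-1$. A feed-forward network with $N$ hidden neurons has pre-activations
$$z_i(x)=\langle u_i,x\rangle+b_i+\sum_{j<i}w_{ij}\,\phi_a(z_j(x)),\qquad i=1,\dots,N+1,\tag{2.1}$$
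and output $f=z_{N+1}$. We write $\theta=(u,b,w)$.

Our exact formulas concern two special cases. Both have $L$ hidden layers of widths $n_1,\dots,n_L$, with $N=\sum_l n_l$, input $x^{(0)}=x$ and output $f=\langle v,x^{(L)}\rangle+b_{N+1}$.

1. *Fully connected networks:* $x^{(l)}=\phi_a(W^{(l)}x^{(l-1)}+b^{(l)})$.
2. *Residual networks:* $x^{(l)}=x^{(l-1)}+V^{(l)}\phi_a(W^{(l)}x^{(l-1)}+b^{(l)})$, with $W^{(l)}\in\mathbb R^{n_l\times d}$ and $V^{(l)}\in\mathbb R^{d\times n_l}$.

In the residual case, $u_i$ is the row of $W^{(l)}$ belonging to neuron $i$, and $u_{N+1}=v$. If $j$ lies in an earlier layer than $i$, then $w_{ij}$ is the inner product of $u_i$ with the column of $V$ belonging to $j$. Otherwise $w_{ij}=0$.

**Cells and regions.** For $\sigma\in\{-1,0,1\}^N$, the *cell* of $\sigma$ is
$$C_\sigma=\{x:\operatorname{sgn}z_i(x)=\sigma_i\text{ for all }i\in[N]\}.$$
The nonempty cells are relatively open convex polyhedra that partition $\mathbb R^d$, and $f$ is affine on each of them (see Appendix A).

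The *activation regions* in a domain $K$ are the sets $C_\sigma\cap K$ of dimension $\dim K$. We denote their number by $R(K)$. The *linear regions* are the connected components of the set of points of $K$ near which $f|_K$ is affine. We denote their number by $R^{\rm lin}(K)$. Activation regions are connected and open in $K$, and their union is dense. Every linear region therefore contains one, so $R^{\rm lin}(K)\le R(K)$.

**Symmetric initialization.** For $\varepsilon\in\{\pm1\}^N$, put $\varepsilon_{N+1}=1$ and define
$$T_\varepsilon:(u_i,b_i,w_{ij})\mapsto(\varepsilon_iu_i,\ \varepsilon_ib_i,\ \varepsilon_i\varepsilon_jw_{ij}).$$
This map negates the bias and the incoming and outgoing weights of the selected neurons. Each result below states which of the following assumptions it uses.

- **(A1)** For every $\varepsilon$, $T_\varepsilon\theta$ has the same law as $\theta$.
- **(A2)** The network is fully connected or residual, and the entries of its weight matrices and of $v$ have a joint density.
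- **(A3)** Conditionally on the weights, $(b_1,\dots,b_N)$ has a density.
- **(A4)** For every orthogonal matrix $Q$, replacing each $u_i$ by $Qu_i$ preserves the law of $\theta$.

Assumption (A1) holds in both architectures whenever the weights and biases are independent and symmetric about zero. They may have different scales or infinite mean, and some may be identically zero. It also holds for independent Haar orthogonal weight matrices with independent symmetric biases. Assumption (A4) holds for the usual Gaussian initializations of both architectures.

## 3 Reduction to Hyperplane Arrangements

Let $c(1)=1$ and $c(-1)=a$ be the two slopes of $\phi_a$. Freezing the gates of (2.1) at $g\in\{\pm1\}^N$ gives the affine functions
$$\lambda_i^g(x)=\langle u_i,x\rangle+b_i+\sum_{j<i}w_{ij}\,c(g_j)\,\lambda_j^g(x),\qquad i=1,\dots,N+1.\tag{3.1}$$
We call neuron $j$ *open* if $c(g_j)\ne0$. The first $N$ functions define a hyperplane arrangement, possibly degenerate, with cells
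$$D^g_\sigma=\{x:\operatorname{sgn}\lambda_i^g(x)=\sigma_i\text{ for all }i\in[N]\}.$$
From now on, $G$ is uniform on $\{\pm1\}^N$ and independent of the network. All proofs are in the appendix.

**Theorem 1. (Reduction to a random arrangement)** *Assume (A1). Let $F(C,h)\ge0$ be a measurable function of a polyhedron $C$ and an affine function $h$ on $C$, with $F(\emptyset,\cdot)=0$. Then*
$$\mathbb E\sum_\sigma F\big(C_\sigma,\ f|_{C_\sigma}\big)=\mathbb E\sum_\sigma F\big(D^G_\sigma,\ \lambda^G_{N+1}|_{D^G_\sigma}\big).$$

The idea is that there are $2^N$ frozen arrangements, and the network takes from arrangement $g$ the cell whose signs agree with $g$. The maps $T_\varepsilon$ change the function that the network computes. On a frozen arrangement, however, they only reverse the orientations of the hyperplanes. All $2^N$ sign patterns of that arrangement therefore have the same mean contribution.

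**Corollary 2. (Depth-free upper bound)** *Under (A1), every domain $K$ of dimension $k$ satisfies*
$$\mathbb E R^{\rm lin}(K)\le\mathbb E R(K)\le\Phi(N,k).$$

By Markov's inequality, $\mathbb P(R(K)\ge t\,\Phi(N,k))\le1/t$. At fixed width and input dimension, a number of regions exponential in the depth thus has exponentially small probability.

**Remark. (Extension to maxout units)** A rank-two maxout unit computes $\max(p,q)=q+\phi_0(p-q)$, where $p$ and $q$ are affine in the previous layer. Substituting the linear terms $q$ forward puts the network in the form (2.1), with $z=p-q$. Negating $p$, $q$ and the outgoing weights of a unit acts as a map $T_\varepsilon$, because each path through $q$ picks up two signs. So Corollary 2 covers these networks when their parameters are independent and symmetric.

## 4 ReLU Activation

For fully connected ReLU networks, a layer with few open neurons limits the number of independent hyperplanes that later layers can produce. The next result shows that this is the only loss in the bound on $\mathbb ER$.

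**Theorem 3. (Explicit formula for ReLU)** *Consider a fully connected network with $a=0$ satisfying (A1)–(A3). Then*
$$\mathbb E R(\mathcal X)=\sum_{\substack{0\le s_l\le n_l\\ s_1+\dots+s_L\le k}}\ \prod_{l=1}^L\binom{n_l}{s_l}\,\mathbb P\big(\mathrm{Bin}(n_l-s_l)\ge s_{l+1}+\dots+s_L\big).\tag{4.1}$$

**Remark. ($k=1$ case)** On a line, with constant width $n$, formula (4.1) reads
$$\mathbb ER(\mathcal X)=1+n2^n\big(1-(1-2^{-n})^L\big).$$
This is asymptotic to $1+nL$ when $L\ll2^n$, and it tends to $1+n2^n$ as $L\to\infty$.

To describe wide networks in any dimension, set
$$\delta_k:=\sum_{l=1}^L\mathbb P(\mathrm{Bin}(n_l)<k).$$

**Corollary 4. (Expected count when the width is large)** *In the setting of Theorem 3,*
$$(1-\delta_k)\,\Phi(N,k)\le\mathbb ER^{\rm lin}(\mathcal X)\le\mathbb ER(\mathcal X)\le\Phi(N,k).$$
*If all widths are at least $n\ge4k$, then $\delta_k\le Le^{-n/8}$.*

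For fixed $k$, both means are therefore $(1+o(1))N^k/k!$ whenever $Le^{-n/8}\to0$. This is the value observed by Hanin and Rolnick (2019b), and it holds up to depths exponential in the width. For example, with three layers of width $20$, both means on a plane lie between $1830.8$ and $1831$.

## 5 Leaky ReLU Activations and Residual Networks

When $a\ne0$ every neuron is open, and in a residual network the skip connections bypass the closed neurons. In both cases the upper bound is attained.

**Theorem 5. (The mean depends only on the number of neurons)** *Assume (A1)–(A3). Suppose that the network is residual, or that it is fully connected with $a\neq0$ and all widths at least $k$. Then:*

*(i) $R^{\rm lin}(\mathcal X)=R(\mathcal X)$ almost surely, and $\mathbb ER(\mathcal X)=\Phi(N,k)$.*

*(ii) Each activation pattern $g\in\{\pm1\}^N$ occurs on $\mathcal X$ with the same probability, $2^{-N}\Phi(N,k)$.*

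*(iii) For $0\le j\le\min(k,N)$, the expected number of cells that meet $\mathcal X$ in dimension $k-j$ is $\binom Nj\Phi(N-j,k-j)$.*

These are the counts of a generic network with one hidden layer. Depth makes the number of regions random, but it does not change the mean.

**Remark. (Narrow layers)** For $a\neq0$ and arbitrary widths, the proof of Theorem 3 gives (4.1) with each probability replaced by the indicator of $s_l+\dots+s_L\le n_l$.

## 6 Local Counts and Decision Boundaries

We next count regions in a given part of the input space. We begin with zero biases, as in the initialization of He et al. (2015). Let $K$ be a domain with $0\notin K$, and let $m=\dim\operatorname{span}K$. Let $\gamma_j(K)$ be the probability that a uniformly random linear subspace of codimension $j$ meets $K$, and put
$$\Psi(N,K):=\sum_{j=0}^{m-1}\binom Nj\gamma_j(K).$$

**Theorem 6. (Local counts with zero biases)** *Assume (A1) and (A4), and let $b_1=\dots=b_N=0$. Then $\mathbb ER(K)\le\Psi(N,K)$. If (A2) also holds, then:*

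*(i) $\mathbb ER(K)=\Psi(N,K)$ for residual networks, and for fully connected networks with $a\ne0$ and all widths at least $m$.*

*(ii) $\mathbb ER(K)\ge(1-\delta_m)\Psi(N,K)$ for fully connected ReLU networks.*

For the open segment between two inputs at angle $\vartheta\in(0,\pi)$, we have $\Psi(N,K)=1+N\vartheta/\pi$.

With random biases, we obtain a bound of the Hanin–Rolnick type that uses only second moments. Its constant is the same for all depths and widths.

**Proposition 7. (Local bound with random biases)** *Consider a fully connected network with independent symmetric weights and biases. Suppose that the entries of $W^{(l)}$ have variance at most $2/((1+a^2)n_{l-1})$, where $n_0=d$, and that the hidden biases have densities bounded by $\beta$. Then every open axis-parallel cube $K$ of side $\rho$ satisfies*
$$\mathbb ER(K)\le\sum_{j=0}^d\binom Nj\binom dj\big(\sqrt2\,\beta\rho\big)^j.$$

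Theorem 1 also tracks the output on each cell, so it applies to the classifier that the network defines. Let $\chi(t)=1$ for $t>0$ and $\chi(t)=-1$ otherwise. Put $h=\chi\circ f$, and let $\bar h=\chi\circ\lambda^G_{N+1}$, which is a random halfspace.

**Theorem 8. (Comparison with a random halfspace)** *Assume (A1).*

*(i) The expected number of activation regions in $\mathcal X$ on which $f$ is nonconstant and has a zero is at most $\Phi(N,k-1)$.*

*(ii) For all $x,y\in\mathbb R^d$, $\ \mathbb P(h(x)\ne h(y))\le\mathbb P(\bar h(x)\ne\bar h(y))$.*

*(iii) If (A4) holds, $d\ge2$ and $\|x\|=\|y\|>0$, then $\mathbb P(h(x)\ne h(y))\le\angle(x,y)/\pi$.*

By (ii), any bound on the noise sensitivity of all halfspaces also holds in expectation for random networks. De Palma et al. (2019) studied this bias toward simple functions in the infinite-width limit. Low noise sensitivity implies approximation by polynomials (Klivans et al., 2004), which leads to the following result.

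**Corollary 9. (Learning at any depth and width)** *Assume (A1) and (A4), with $d\ge2$. Fix any distribution $\mathcal D$ on the unit sphere. Draw $M$ independent points from $\mathcal D$, independently of the network, and label them by $h$. Let $\hat p$ be a least-squares polynomial fit of degree at most $q\ge1$. Then, for an absolute constant $C$,*
$$\mathbb E\,\mathbb P_{x\sim\mathcal D}\big(\chi(\hat p(x))\ne h(x)\big)\le\frac3{\sqrt q}+C\sqrt{\frac{(d+1)^q}{M}}.$$
*In particular, time and sample size $d^{O(1/\epsilon^2)}$ suffice for expected error $\epsilon$.*

Daniely et al. (2023) give an approximation scheme for learning random networks of constant depth. Their result treats real-valued outputs and more general activations. Corollary 9 treats classification, and its bound does not involve the architecture.

## 7 Conclusion

Under symmetric initialization, the cells of a deep network have the same mean measure as those of a hyperplane arrangement. This determines the expected number of activation regions at finite width and any depth, and shows that it never exceeds the count for one hidden layer with the same number of neurons. It also bounds the complexity of the decision boundary independently of the architecture.

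Our results concern means, and we do not claim that the count concentrates around its mean. Assumption (A1) generally fails for convolutional networks, whose neurons share weights, and for trained networks. The results do not cover these cases.

## A Proof of Theorem 1

**Step 1: each cell of the network is a cell of a frozen arrangement.** Fix $g\in\{\pm1\}^N$ and $e\in\{0,1\}^N$. Suppose that, for all $j<i$, we have $z_j(x)=\lambda^g_j(x)$ and this number has sign $g_je_j$. Then $\phi_a(z_j(x))=c(g_j)\lambda_j^g(x)$ for $j<i$, both sides being zero when $e_j=0$. Comparing (2.1) with (3.1) gives $z_i(x)=\lambda_i^g(x)$.

By induction, if $x$ lies in either $C_{ge}$ or $D^g_{ge}$, then $z_i(x)=\lambda^g_i(x)$ for all $i\le N+1$. Hence
$$C_{ge}=D^g_{ge},\qquad f=\lambda^g_{N+1}\ \text{ on this set}.\tag{A.1}$$
Every $\sigma$ has the form $ge$, so this also proves the description of the cells in Section 2.

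**Step 2: sign changes.** Induction in (3.1), using $\varepsilon_j^2=1$, gives
$$\lambda_i^g(x;T_\varepsilon\theta)=\varepsilon_i\,\lambda_i^g(x;\theta).$$
Thus $D^g_\sigma(T_\varepsilon\theta)=D^g_{\varepsilon\sigma}(\theta)$, and $\lambda^g_{N+1}$ is unchanged. Define
$$\mu(g,\sigma)=\mathbb E\,F\big(D_\sigma^g,\ \lambda^g_{N+1}|_{D^g_\sigma}\big)\in[0,\infty].$$
By (A1), $\mu(g,\sigma)=\mu(g,\varepsilon\sigma)$ for every $\varepsilon$. Therefore $\mu(g,\sigma)=\mu(g,|\sigma|)$.

**Step 3: summation.** Suppose $e$ has $\|e\|_1$ nonzero entries. There are $2^{\|e\|_1}$ vectors $\sigma$ with $|\sigma|=e$, and each equals $ge$ for exactly $2^{N-\|e\|_1}$ choices of $g$. By Steps 1 and 2,
$$\begin{aligned}\mathbb E\sum_\sigma F(C_\sigma,f|_{C_\sigma})&=\sum_e2^{\|e\|_1-N}\sum_g\mu(g,ge)\\&=2^{-N}\sum_g\sum_e2^{\|e\|_1}\mu(g,e)=2^{-N}\sum_g\sum_\sigma\mu(g,\sigma).\end{aligned}$$
This is the claimed identity. ∎

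We record one more consequence. Take $F=\mathbf 1\{C\cap\mathcal X\ne\emptyset\}$ and $e=(1,\dots,1)$ in Steps 1 and 2. For each fixed $g$, this gives
$$\mathbb P(C_g\cap\mathcal X\neq\emptyset)=2^{-N}\,\mathbb E\,\#\{\sigma\in\{\pm1\}^N:D^g_\sigma\cap\mathcal X\ne\emptyset\}.\tag{A.2}$$

## B Supporting Lemmas

Let $\lambda_1,\dots,\lambda_N$ be affine functions and let $K$ be a domain. We use the following terms.

- A set $S\subseteq[N]$ is *independent on* a linear subspace $U$ if the linear parts of the $\lambda_i$, $i\in S$, restricted to $U$, are linearly independent.
- $S$ is *transversal in* $K$ if it is independent on $\operatorname{dir}K$ and these functions have a common zero in $K$. The empty set is transversal.
- The arrangement is *simple in* $K$ if every $S$ with a common zero in $K$ is transversal.

Let $r(K)$ be the number of cells of the arrangement that meet $K$ in full dimension. For the arrangement (3.1) we write $r_g(K)$. Theorem 1, with $F=\mathbf 1\{\dim(C\cap K)=\dim K\}$, says that under (A1)
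$$\mathbb ER(K)=\mathbb E\,r_G(K).\tag{B.1}$$

The first lemma is the classical deletion and restriction count (see Zaslavsky, 1975). We include a proof that covers degenerate arrangements.

**Lemma 10. (Counting regions)** *The number $r(K)$ is at most the number of sets transversal in $K$. Equality holds if the arrangement is simple in $K$.*

*Proof.* We use induction on $N$, for all domains at once. For $N=0$ both numbers equal $1$. Write $r'$ for the count without $\lambda_N$.

If $\{N\}$ is not transversal, then $\lambda_N$ is constant on $K$ or has no zero there. It has constant sign on $K$, so $r(K)=r'(K)$. No transversal set contains $N$, and the induction hypothesis applies.

Otherwise $K'=K\cap\{\lambda_N=0\}$ is a domain of dimension $\dim K-1$. A set $S\subseteq[N-1]$ is transversal in $K'$ if and only if $S\cup\{N\}$ is transversal in $K$. The regions of the first $N-1$ functions are open in $K$. Those that meet $K'$ are split in two by $\lambda_N$, and the others are not split. Distinct split regions meet $K'$ in distinct regions of $K'$. Hence
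$$r(K)\le r'(K)+r'(K'),$$
and the upper bound follows by induction.

Now suppose the arrangement is simple in $K$. No $\lambda_i$ with $i<N$ vanishes identically on $K'$, since $\{i,N\}$ would then have a common zero without being transversal. So every region of $K'$ has a sign vector without zeros, and it comes from a region of $K$ that is split. The displayed inequality is then an equality. The first $N-1$ functions are simple in both $K$ and $K'$, which completes the induction. ∎

**Lemma 11. (Generic rank)** *Assume (A2). Fix $g$, a linear subspace $U$ of dimension $k$, and a set $S$ with $s_l$ neurons in layer $l$. For a residual network, consider the condition $|S|\le k$. For a fully connected network, consider the condition*
$$|S|\le k\quad\text{and}\quad\#\{\text{open neurons of layer }l\text{ outside }S\}\ge s_{l+1}+\dots+s_L\ \text{ for all }l.\tag{B.2}$$
*If the condition holds, then $S$ is almost surely independent on $U$ in the arrangement (3.1). If it fails, then $S$ is never independent on $U$.*

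*Proof.* Independence clearly requires $|S|\le k$. In the fully connected case, let $o_l$ be the number of open neurons of layer $l$ outside $S$. The linear parts in later layers are combinations of those of the open neurons of layer $l$. So the members of $S$ in layers $l,\dots,L$ span a space of dimension at most $s_l+o_l$. This proves that (B.2) is necessary.

Conversely, independence means that some minor is nonzero, and each minor is a polynomial in the weights. By (A2), it suffices to exhibit one choice of weights for which $S$ is independent. Choose linear forms $\xi_i$, $i\in S$, that are independent on $U$.

For a residual network, set every $V^{(l)}$ to zero and give neuron $i$ the weight vector $\xi_i$.

For a fully connected network, assign to each $i\in S$ one open neuron outside $S$ in every earlier layer. By (B.2), these can be chosen distinct for distinct $i$. We obtain disjoint chains from the first layer to the members of $S$. Give the first neuron of the chain of $i$ the weight vector $\xi_i$, put weight $1$ on every link, and set all other weights to zero. The linear part of $\lambda_i^g$ is then a nonzero multiple of $\xi_i$. ∎

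Call $g$ *$k$-good* if the network is residual, or if every layer has at least $k$ open neurons. In the latter case, $|S|\le k$ implies $o_l\ge k-s_l\ge s_{l+1}+\dots+s_L$. So for $k$-good $g$, almost surely every set of size at most $k$ is independent on $U$. For fully connected ReLU networks, a union bound gives
$$\mathbb P(G\text{ is }k\text{-good})\ge1-\delta_k.\tag{B.3}$$

**Lemma 12. (Generic offsets)** *Under (A3), almost surely all $2^N$ arrangements (3.1) are simple in $\mathcal X$.*

*Proof.* Fix $g$ and $x_0\in\mathcal X$, and condition on the weights. By (3.1),
$$(\lambda_i^g(x_0))_{i\le N}=\Gamma\,(b_i)_{i\le N}+\zeta,\tag{B.4}$$
where $\Gamma$ is lower triangular with unit diagonal, and $\Gamma$ and $\zeta$ do not depend on the biases. This vector therefore has a conditional density.

Suppose $S$ is dependent on $\operatorname{dir}\mathcal X$. Then there is a nonzero vector $(\alpha_i)_{i\in S}$, determined by the weights, such that $\sum_i\alpha_i\lambda^g_i$ is constant on $\mathcal X$. A common zero in $\mathcal X$ would force $\sum_i\alpha_i\lambda_i^g(x_0)=0$, which has conditional probability zero. There are finitely many pairs $(g,S)$. ∎

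In particular, under (A3), almost surely no $\lambda_i^g$ with $i\le N$ vanishes identically on $\mathcal X$. The regions in $\mathcal X$, both of the network and of each arrangement, are then exactly the nonempty intersections with $\mathcal X$ of cells whose sign vectors lie in $\{\pm1\}^N$.

**Lemma 13. (Distinct affine pieces)** *Assume (A2) and (A3), and let $g\neq g'$ be $1$-good. Almost surely, $C_g$ and $C_{g'}$ do not meet the same linear region of $\mathcal X$.*

*Proof.* Fix $x_0\in\mathcal X$, and let $j$ be the largest index with $g_j\ne g_j'$. The coefficient of $b_j$ in $\lambda^g_{N+1}(x_0)$ is $c(g_j)\Pi_j$. Here $\Pi_j$ is the sum, over paths from $j$ to the output, of the products of the weights and the intermediate slopes. It involves only gates with index greater than $j$, so it is the same for $g$ and $g'$.

The polynomial $\Pi_j$ is not identically zero. In a fully connected network, there is a path from $j$ to the output through open neurons. In a residual network, setting all columns of the matrices $V^{(l)}$ to zero except that of $j$ leaves the inner product of this column with $v$.

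Since $c(g_j)\ne c(g'_j)$, the difference $\lambda^g_{N+1}(x_0)-\lambda^{g'}_{N+1}(x_0)$ is a nonzero polynomial in the weights and hidden biases. It is therefore almost surely nonzero.

On the other hand, $f$ agrees with a single affine function on each linear region. If the open sets $C_g$ and $C_{g'}$ both met one linear region, then (A.1) would give $\lambda^g_{N+1}=\lambda^{g'}_{N+1}$ on all of $\mathcal X$. ∎

## C Proof of Corollary 2

A transversal set has at most $k$ elements. Lemma 10 gives $r_g(K)\le\Phi(N,k)$ for every $g$ and every $\theta$. The claim follows from (B.1). ∎

## D Proof of Theorem 3

A set that is independent on $\operatorname{dir}\mathcal X$ automatically has a common zero in $\mathcal X$. By (B.1) and Lemmas 10 and 12,
$$\mathbb ER(\mathcal X)=\sum_{S\subseteq[N]}\mathbb P\big(S\text{ is independent on }\operatorname{dir}\mathcal X\text{ for the gates }G\big).$$
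By Lemma 11, each term is the probability that $G$ satisfies (B.2). For $a=0$, the numbers of open neurons outside $S$ in the different layers are independent, with laws $\mathrm{Bin}(n_l-s_l)$. There are $\prod_l\binom{n_l}{s_l}$ sets with given $s_1,\dots,s_L$. Summing gives (4.1). ∎

## E Proof of Corollary 4

If $g$ is $k$-good, Lemmas 10–12 give $r_g(\mathcal X)=\Phi(N,k)$ almost surely. Then (A.2) gives
$$\mathbb P(C_g\cap\mathcal X\ne\emptyset)=2^{-N}\Phi(N,k).\tag{E.1}$$
This holds for both architectures and every $a\neq1$.

By Lemma 13, $R^{\rm lin}(\mathcal X)$ is almost surely at least the number of $k$-good patterns that occur on $\mathcal X$. Summing (E.1) over these patterns and using (B.3) proves the lower bound. The upper bound is Corollary 2.

If $n_l\ge4k$, Hoeffding's inequality gives
$$\mathbb P(\mathrm{Bin}(n_l)<k)\le\mathbb P(\mathrm{Bin}(n_l)\le n_l/4)\le e^{-n_l/8},$$
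which proves the bound on $\delta_k$. ∎

## F Proof of Theorem 5

Under the hypotheses, every $g$ is $k$-good. Part (ii) is (E.1), and summing over $g$ gives $\mathbb ER(\mathcal X)=\Phi(N,k)$. Lemma 13 gives $R^{\rm lin}(\mathcal X)=R(\mathcal X)$ almost surely. This proves (i).

For (iii), by Theorem 1 it suffices to count cells in each frozen arrangement. Almost surely, that arrangement is simple in $\mathcal X$ and all sets of size at most $k$ are transversal.

Consider a cell that meets $\mathcal X$ and whose sign vector vanishes exactly on $S$. Its intersection with $\mathcal X$ is open in the flat
$$\mathcal X_S=\{x\in\mathcal X:\lambda_i^g(x)=0\text{ for }i\in S\},$$
which has dimension $k-|S|$. There are $\binom Nj$ sets $S$ of size $j$. On each $\mathcal X_S$, the other $N-j$ functions form a simple arrangement in which all sets of size at most $k-j$ are transversal. By Lemma 10, it has $\Phi(N-j,k-j)$ regions. By simplicity, these are exactly the cells with no further zero signs. ∎

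## G Proof of Theorem 6

With zero biases, the functions $\lambda_i^g$, $i\le N$, are linear. Put $U=\operatorname{span}K$ and fix $g$.

A transversal set $S$ is independent on $U$ and has a nonzero common zero in $U$. Hence $|S|\le m-1$. Let $A_S$ be the event that $S$ is independent on $\mathbb R^d$. This event is invariant under rotations of the input. By (A4), conditionally on $A_S$, the common kernel of $S$ is a uniformly random subspace of codimension $|S|$. Therefore
$$\mathbb P(S\text{ is transversal in }K)\le\mathbb P(A_S\text{ holds and the kernel meets }K)=\mathbb P(A_S)\,\gamma_{|S|}(K).\tag{G.1}$$
Lemma 10 gives $\mathbb E\,r_g(K)\le\Psi(N,K)$, and (B.1) gives the upper bound.

Now assume (A2) and let $g$ be $m$-good. By Lemma 11, almost surely all sets of size at most $m$ are independent on $U$. Suppose $S$ has a common zero $x\in K$. Since $x\ne0$, we have $|S|\le m-1$, so $S$ is independent on $U$. Moreover, $U=\mathbb Rx+\operatorname{dir}K$, and the forms in $S$ vanish at $x$. So $S$ is also independent on $\operatorname{dir}K$.

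Thus the arrangement is simple in $K$, and for $|S|\le m-1$ equality holds in (G.1) with $\mathbb P(A_S)=1$. Lemma 10 gives $\mathbb E\,r_g(K)=\Psi(N,K)$. In case (i) every $g$ is $m$-good. In case (ii) we apply (B.3) with $m$ in place of $k$. ∎

## H Proof of Proposition 7

Fix $S$ with $|S|=j$, where $1\le j\le d$. Let $J$ be the $j\times d$ matrix whose rows are the gradients of $\lambda^G_i$, $i\in S$. A common zero in $K$ exists if and only if $-(\lambda_i^G(0))_{i\in S}\in JK$.

Condition on $G$, the weights, and the biases outside $S$. Principal submatrices of $\Gamma$ in (B.4) have determinant $1$, so this vector has a conditional density bounded by $\beta^j$. The volume formula for zonotopes (Shephard, 1974) states that $\operatorname{vol}_j(JK)=\rho^j\sum_{|I|=j}|\det J_I|$, where $J_I$ consists of the columns in $I$. Hence
$$\mathbb P(S\text{ is transversal in }K)\le(\beta\rho)^j\sum_{|I|=j}\mathbb E|\det J_I|.\tag{H.1}$$

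Give each path from an input coordinate to a neuron the value $\omega$, defined as the product of its weights and of the slopes $c(G_i)$ at its interior vertices. Each entry of $J$ is the sum of the values of the paths with the corresponding endpoints. By the lemma of Lindström (1973), $\det J_I$ is a signed sum, over systems of $j$ vertex-disjoint paths from $I$ to $S$, of the products of their values.

Different systems give different multilinear monomials in the independent centered weights, so their terms are orthogonal in $L^2$. The paths within one system use disjoint weights and gates, so their values are independent. Thus
$$\mathbb E(\det J_I)^2=\sum_{\text{systems}}\ \prod_{\text{paths}}\mathbb E\,\omega^2.$$

Since $\mathbb E\,c(G_i)^2=(1+a^2)/2$, the sum of $\mathbb E\omega^2$ over all paths from a given input to a given neuron of layer $l$ is at most
$$\frac{2}{(1+a^2)d}\prod_{t=1}^{l-1}\Big(n_t\cdot\frac{1+a^2}2\cdot\frac2{(1+a^2)n_t}\Big)\le\frac2d.$$
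Dropping the disjointness constraint and summing over the $j!$ matchings of $I$ with $S$ gives
$$\mathbb E(\det J_I)^2\le j!\,(2/d)^j\le2^j.$$
By the Cauchy–Schwarz inequality, (H.1) is at most $\binom dj(\sqrt2\beta\rho)^j$. The empty set contributes $1$. Summing over $S$ and applying Lemma 10 and (B.1) finishes the proof. ∎

## I Proof of Theorem 8

(i) Apply Theorem 1 to the indicator of the property in the statement. If $\lambda^G_{N+1}$ is constant on $\mathcal X$, no region of the arrangement is counted. Otherwise, each counted region meets the $(k-1)$-dimensional flat $\mathcal X\cap\{\lambda^G_{N+1}=0\}$ in a relatively open set. By Lemma 10, there are at most $\Phi(N,k-1)$ such regions.

(ii) Let $\psi$ be bounded, continuous and nondecreasing. For an affine function $\lambda$ on $C$, let $F(C,\lambda)$ be the supremum minus the infimum of $\psi\circ\lambda$ on $C\cap[x,y]$, and zero if this set is empty.

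The cells partition the segment $[x,y]$ into finitely many intervals. Since $\psi\circ f$ is continuous, the sum of $F$ over the cells of the network is at least $|\psi(f(x))-\psi(f(y))|$. The function $\psi\circ\lambda^G_{N+1}$ is continuous and monotone along the segment, so the sum over the cells of the arrangement equals its total change. Theorem 1 gives
$$\mathbb E|\psi(f(x))-\psi(f(y))|\le\mathbb E|\psi(\lambda^G_{N+1}(x))-\psi(\lambda^G_{N+1}(y))|.$$
Take $\psi(t)=\min(1,\max(0,\tau t))$ and let $\tau\to\infty$. These functions converge pointwise to $\mathbf 1\{t>0\}$, so dominated convergence gives the claim.

(iii) By (A4), the law of $\bar h$ is rotation invariant. We may therefore rotate $x$ and $y$ together, by an independent uniform angle, along a circle centered at the origin that contains both. On this circle, $\{\bar h=1\}$ is an arc, possibly empty or full, with at most two boundary points. The labels can differ only if the shorter arc between the rotated points contains a boundary point. This has probability at most $2\cdot\angle(x,y)/(2\pi)$. Now apply (ii). ∎

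## J Proof of Corollary 9

Write $h=\sum_{j\ge0}h_j$ in spherical harmonics, with respect to the uniform probability measure on the unit sphere. Put $\kappa_j=\mathbb E\|h_j\|_{L^2}^2$, so that $\sum_j\kappa_j=1$.

Let $t=1-1/q$. Independently of the network, take $X$ uniform on the sphere. Given $X$, draw $Y$ from the Poisson kernel $(1-t^2)/\|tX-y\|^d$. The Poisson formula states that $\mathbb E[p(Y)\mid X]=t^jp(X)$ for every spherical harmonic $p$ of degree $j$. Consequently,
$$\mathbb E\langle X,Y\rangle=t,\qquad\mathbb E\,h(X)h(Y)=\sum_j\kappa_jt^j.$$
By Theorem 8(iii) and the inequality $\angle(X,Y)\le\frac\pi2\|X-Y\|$,
$$\sum_j\kappa_j(1-t^j)=2\,\mathbb P(h(X)\ne h(Y))\le\mathbb E\|X-Y\|\le\sqrt{2/q}.$$
For $j>q$ we have $1-t^j\ge1-e^{-1}$. Hence $\sum_{j>q}\kappa_j\le3/\sqrt q$.

Let $p^*=\sum_{j\le q}h_j$, a polynomial of degree at most $q$. The projection $h\mapsto p^*$ commutes with rotations. By (A4), $\mathbb E(h(x)-p^*(x))^2$ is therefore the same at every point $x$ of the sphere. It equals its spherical average, which is $\sum_{j>q}\kappa_j$. So the expected empirical squared loss of $p^*$ is at most $3/\sqrt q$, for every $\mathcal D$.

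The training error of $\chi\circ\hat p$ is at most the empirical squared loss of $\hat p$, which is at most that of $p^*$. The classifiers $\chi\circ p$ with $\deg p\le q$ form a class of VC dimension at most $(d+1)^q$. For a class of VC dimension $D$, the expected largest difference between training and test error on $M$ samples is at most $C\sqrt{D/M}$ (Vershynin, 2018, Theorem 8.3.23). Applying this conditionally on the network proves the bound.

Finally, take $q=\lceil36/\epsilon^2\rceil$ and $M=\lceil4C^2(d+1)^q/\epsilon^2\rceil$. The expected error is then at most $\epsilon$, and the least-squares problem can be solved in time polynomial in $M$ and $(d+1)^q$. ∎
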